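# Discriminacy of the least absolute endpoint estimator at fixed resolution, with a sample size linear in the number of sources

Claude

*Autonomous unpublished manuscript*

**Keywords:** Blind source separation; Independent component analysis; Endpoint estimation; Contrast function; Discriminacy; Sample size

## Abstract

The least absolute endpoint is a contrast for extracting independent sources that are bounded on at least one side. It is known to be discriminant: its finite local minima correspond to sources. This paper studies the estimator that is minimized in practice, which averages $q$ order statistics of $N$ whitened observations. We consider i.i.d. observations of a noiseless invertible mixture of $m$ such sources, whose laws belong to a fixed finite family with moments of some order above four. For any fixed small radius $\rho$, a sample size proportional to $m+q$ ensures with high probability that every point minimizing the estimator within distance $\rho$ extracts a source, and that every source is obtained in this way. The error is explicit, and it vanishes when the finite endpoints of the source carry atoms. Under a lower bound on the tails, $N\ge(m+q)\exp(C/\rho^2)$ suffices. If, in addition, all finite endpoints carry atoms, the ordinary local minima below a level of order $\sqrt{\log(N/(m+q))}$ are exactly the sources. A four-point source law shows that the orders of both the radius and the level are optimal, for every $q$.

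## 1. Introduction

Blind source separation (BSS) aims at recovering unobserved signals from mixtures recorded by an array of sensors. When the sources are independent and the mixtures are linear, the problem is known as independent component analysis (ICA). It is commonly solved by optimizing a contrast function. A contrast is called discriminant if none of its local optima leaves several sources mixed.

Few contrasts have this property. The kurtosis [3], some of its generalizations [2], and the range [12,16] are discriminant, whereas the entropy is not [17]. Lee, Vrins and Verleysen [8] extended the range to sources bounded on a single side. They introduced the least absolute endpoint (LAE) and proved its discriminacy in any dimension [8, Lemma 3].

Their theorem concerns the exact contrast, which leaves two gaps. First, if the $m$ sources are bounded only from below, the LAE is infinite whenever the source weights have mixed signs. The theorem is then uninformative on a fraction $1-2^{1-m}$ of the sphere. Second, the estimator can be far from the contrast even for bounded sources. For the normalized sum of $m$ uniform sources, the LAE equals $\sqrt{3m}$, while its estimate from $N$ observations is $O(\sqrt{\log N})$. Hence uniform convergence cannot explain the successful separations reported in [8] with a few observations per source.

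Related finite-sample results concern other criteria. Auddy and Yuan [1] show that ICA is statistically feasible with a linear sample size, and point out that the sample kurtosis may have many more local optima than the kurtosis. Sun, Qu and Wright [13] analyze the landscape of a sparsity criterion for Bernoulli–Gaussian sources, with a polynomial sample size. Recent guarantees for Wasserstein contrasts concern global maxima or the vicinity of a source [6,7]; spurious local maxima exist in general [6].

This paper proves discriminacy for the estimator of [8] itself, with sample centering and whitening. We assume that the source laws belong to a fixed finite family with moments of some order above four. Call a point a *$\rho$-minimum* if no point within distance $\rho$ has a lower value. The following statements hold with the probabilities given in the theorems.

- For small fixed $\rho$ and $N$ proportional to $m+q$, all $\rho$-minima on the whole sphere extract a source, up to an explicit error. Under a lower bound on the tails, the proportionality factor is $\exp(C/\rho^2)$ (Theorem 1).
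- If the finite endpoints also carry atoms, the ordinary local minima below a level of order $\sqrt{\log(N/(m+q))}$ are exactly the sources (Theorem 2).
- For a particular source law, neither the radius nor the level can be improved by more than a constant factor. Without some such restriction, discriminacy can require exponentially many observations (Theorem 3).

To our knowledge, no discriminacy result at a linear sample size has been published for an endpoint or range estimator.

Section 2 fixes the framework. Section 3 proves the discriminacy of the estimator, and Section 4 shows that the bounds are sharp. Section 5 applies the results to the sources of the MLSP 2006 competition. Section 6 concludes.

## 2. The framework of ICA with finite samples

### 2.1. Sources

We observe $x(t)=As(t)$ for $1\le t\le N$. The matrix $A$ is invertible and the $s(t)$ are independent copies of $s=[s_1,\dots,s_m]^T$, with $m\ge2$. The sources $s_j$ are independent, with zero mean and unit variance. Their laws belong to a finite family $\mathcal F$, and each of these laws is bounded on at least one side.

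The letters $C$ and $\kappa$ denote large and small positive constants, which may change from line to line. They depend on $\mathcal F$ and on the parameters of the assumptions made on it, but never on $m$, $N$, $q$, $\rho$ or $A$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the $j$th basis vector, and $c_{-j}=c-c_je_j$.

An *edge* is a pair $(j,\sigma)$, with $\sigma=\pm1$, such that $b_{j\sigma}\doteq\operatorname{ess\,sup}\sigma s_j$ is finite. Every source has at least one edge. Let $b\ge1$ bound the absolute values of all finite endpoints in $\mathcal F$, and let $14\tau$ be the least first absolute moment in $\mathcal F$. Since $b_{j\sigma}\ge \mathrm E(\sigma s_j)^+=\mathrm E|s_j|/2$, we have
$$7\tau\le b_{j\sigma}\le b,\qquad \tau\le 1/14 .$$

For $0<p<1$, let $\omega_j(p)$ be the least $\omega\ge0$ such that $\mathrm P(\sigma s_j\ge b_{j\sigma}-\omega)\ge p$ for every edge of source $j$. This width tends to zero with $p$. It vanishes for small $p$ if the finite endpoints of $s_j$ carry atoms.

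Explicit sample sizes require a lower bound on the tails. Put $d_j(\xi)=\min\{\mathrm P(s_j\le\xi),\mathrm P(s_j\ge\xi)\}$, and let $I_j$ be the convex hull of the support of $s_j$. For $\alpha\ge0$, we call $\mathcal F$ *$\alpha$-regular* if, for some $\beta$, each of its laws satisfies
$$d_j(\xi)\ge \mathrm e^{-\beta(1+\xi^2)}\min\{1,\operatorname{dist}(\xi,\partial I_j)\}^{\alpha}\qquad\text{for }\xi\in\operatorname{int}I_j. \tag{1}$$
Uniform and exponential laws are $1$-regular, and finitely supported laws are $0$-regular. Condition (1) gives $\omega_j(p)\le Cp^{1/\alpha}$ for small $p$ when $\alpha>0$. When $\alpha=0$, it forces an atom at each finite endpoint.

### 2.2. Whitening

Let $\bar s$ and $\Sigma$ be the sample mean and the sample covariance of the sources. The accuracy of whitening is described by the event
$$\mathcal W_\eta=\{\|\bar s\|\le\eta,\ \|\Sigma-I\|\le\eta\}.$$
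To control it in high dimension, we use the following assumption.

**(M)** For some $\nu\in(0,1]$, the laws in $\mathcal F$ have finite moments of order $4+4\nu$.

**Lemma 1** (*Accuracy of whitening*). *Assume* (M), *and let $k$ be an integer with $m\le k\le N/2$. Then $\mathcal W_\eta$ holds for $\eta=C\sqrt{k/N}$ with probability at least $1-Ck^{-\nu}$.*

**Proof.** We use a theorem of Tikhomirov [14, Corollary 2]. Let $X_1,\dots,X_N$ be i.i.d. centered isotropic vectors in $\mathbb R^k$, with $N\ge2k$ and $\sup_{\|a\|=1}\mathrm E|a^TX_1|^{p}\le B$ for some $p>4$. Then, with probability at least $1-1/k$,
$$\Big\|\frac1N\sum_tX_tX_t^T-I\Big\|\le C_{p,B}\Big(\frac1N\max_t\|X_t\|^2+\sqrt{k/N}\Big).$$

Form $X_t$ by appending $k-m$ independent random signs to $s(t)$. The Marcinkiewicz–Zygmund inequality bounds $B$ for $p=4+4\nu$. It also gives $\mathrm E\big|\|X_t\|^2-k\big|^{2+2\nu}\le Ck^{1+\nu}$. Hence $\max_t\|X_t\|^2\le k+\sqrt{kN}$, except with probability $CN^{-\nu}$.

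Finally, $N\|\bar s\|^2$ has mean $m$ and variance at most $Cm$, so it exceeds $2k$ with probability at most $C/k$. The claim follows from $\Sigma=N^{-1}\sum_ts(t)s(t)^T-\bar s\bar s^T$. □

### 2.3. Contrast function and estimator

The LAE of a centered variable $y$ is $\vartheta(y)=\min\{-\operatorname{ess\,inf}y,\operatorname{ess\,sup}y\}$.

Suppose that $\Sigma$ is invertible, as it will be on all events considered below. If $V$ whitens the sample, a unit vector $w$ produces the output
$$w^TV(x(t)-\bar x)=c^T(s(t)-\bar s),\qquad c=A^TV^Tw .$$
Moreover, $\|w\|=\|c\|_\Sigma\doteq(c^T\Sigma c)^{1/2}$. The search sphere is therefore isometric to $\mathcal S=\{c:\|c\|_\Sigma=1\}$, and $A$ plays no further role.

Fix an integer $1\le q\le N/2$. Let $U(c)$ be the average of the $q$ largest values of $c^Ts(t)$, and let $H(c)=U(c)-c^T\bar s$. The estimator in [8, Eq. (6)] is
$$\hat\vartheta(c)=\min\{H(c),H(-c)\}.$$
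The functions $U$ and $H$ are positively homogeneous and subadditive, and $H\ge0$. For every edge, $U(\sigma e_j)\le b_{j\sigma}$.

A point $c\in\mathcal S$ is a *$\rho$-minimum* if $\hat\vartheta(c')\ge\hat\vartheta(c)$ for all $c'\in\mathcal S$ with $\|c'-c\|_\Sigma\le\rho$. The *separating vectors* are the $2m$ points $f_{j\sigma}=\sigma e_j/\sqrt{\Sigma_{jj}}$. The error made in extracting source $j$ is
$$\Delta_j(c)=\|c_{-j}\|/|c_j| ,$$
so that the signal-to-interference ratio (SIR) is $-20\log_{10}\Delta_j(c)$.

## 3. A discriminant estimator of the endpoint

### 3.1. Properties of the estimator

The first two lemmas bound probabilities of half-spaces independently of $m$. The division into blocks in Lemma 3 goes back to Montgomery-Smith [11]. Such bounds have long been used to find large bodies inside random polytopes [4,10]; see [5] for the connection with half-space depth.

**Lemma 2** (*Spread of a mixture*). *For every $u\in\mathbb R^m$, $\mathrm P(u^Ts\ge\tau\|u\|)\ge\tau^2$.*

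**Proof.** Let $\|u\|=1$ and $y=u^Ts$. Symmetrization, Khintchine's inequality with constant $1/\sqrt3$, and Jensen's inequality give
$$\mathrm E|y|\ge\frac1{2\sqrt3}\,\mathrm E\Big(\sum_ju_j^2s_j^2\Big)^{1/2}\ge\frac{14\tau}{2\sqrt3}\ge4\tau .$$
Since $y$ is centered with unit variance, $2\tau\le\mathrm Ey^+\le\tau+\mathrm P(y\ge\tau)^{1/2}$. □

For $R\ge1$ and $0\le\delta\le1$, define the open set
$$K(R,\delta)=\{g\in\mathbb R^m:\ \|g\|<R,\ \ b_{j\sigma}-\sigma g_j>\delta\ \text{ for every edge}\}.$$

**Lemma 3** (*Depth of interior points*). *For $\delta>0$, there is a number $D(R,\delta)>0$, independent of $m$, such that*
$$\mathrm P(c^Ts\ge c^Tg)\ge D(R,\delta)\qquad\text{for all }c\in\mathbb R^m,\ g\in K(R,\delta).$$
*If $\mathcal F$ is $\alpha$-regular, one can take $D(R,\delta)=\exp\big(-CR^2(1+\alpha\log(1/\delta))\big)$. If $\alpha=0$, the bound $\exp(-CR^2)$ also holds for $\delta=0$.*

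**Proof.** Group the indices with $|g_j|\le\tau/2$ into consecutive blocks $B$, closing a block as soon as $\|g_B\|\ge\tau/2$. There are at most $1+4R^2/\tau^2$ blocks, and each has $\|g_B\|\le\tau$. By Lemma 2, each event $\{c_B^Ts_B\ge c_B^Tg_B\}$ has probability at least $\tau^2$.

At most $4R^2/\tau^2$ indices remain, and for each of them $\mathrm P(c_js_j\ge c_jg_j)\ge d_j(g_j)$. Independence gives
$$\mathrm P(c^Ts\ge c^Tg)\ge\mathrm e^{-CR^2}\prod_{j:|g_j|>\tau/2}d_j(g_j).$$
For $\delta>0$, each factor has a positive lower bound depending only on $\mathcal F$, $R$ and $\delta$. Inserting (1) gives the explicit bounds. □

To pass to the sample, we use the Vapnik–Chervonenkis (VC) inequality in the following form.

**(VC)** There is an absolute constant $C_0\ge2$ with this property. Let $0<p\le1$, and draw at least $C_0k/p^2$ i.i.d. vectors in dimension at most $k$. With probability at least $1-\mathrm e^{-2k}$, every closed half-space of probability at least $p$ contains at least $k$ of them.

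Indeed, for $n$ vectors, the largest deviation between frequencies and probabilities of half-spaces has mean $O(\sqrt{k/n})$ [15, Section 8.3]. By the bounded differences inequality, it exceeds its mean by $\sqrt{k/n}$ with probability at most $\mathrm e^{-2k}$.

From now on, $k\ge m+q$ is an integer. We put $C_1=2C_0/\tau^4$ and $\omega_j=\omega_j(C_1k/N)$.

**Lemma 4** (*Lower bounds on the sample endpoint*). *If $N\ge Ck$, the following properties hold together with probability at least $1-\mathrm e^{-k}$.*

$\mathscr P_1$ *For all $j$, $\sigma$, and $u$ with $u_j=0$,*
$$U(\sigma e_j+u)\ge\tau\|u\|+\begin{cases}b_{j\sigma}-\omega_j&\text{if $(j,\sigma)$ is an edge,}\\ b+1&\text{otherwise.}\end{cases}$$

$\mathscr P_2$ *Whenever $D(R,\delta)\ge\sqrt{C_0k/N}$, we have $U(c)>c^Tg$ for all $c\ne0$ and $g\in K(R,\delta)$.*

**Proof.** Fix $(j,\sigma)$. Select the times at which $\sigma s_j(t)\ge b_{j\sigma}-\omega_j$ if the pair is an edge, and those at which $\sigma s_j(t)\ge b+1$ otherwise. For $N\ge Ck$, each time is selected with probability at least $C_1k/N$. By Chernoff's bound, at least $C_1k/2$ times are selected, except with probability $\mathrm e^{-C_1k/8}\le\mathrm e^{-2k}$.

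The other sources are independent of this selection. By Lemma 2 and (VC) with $p=\tau^2$, except with probability $\mathrm e^{-2k}$, every $u$ with $u_j=0$ admits $k\ge q$ selected times with $u^Ts(t)\ge\tau\|u\|$. This proves $\mathscr P_1$.

Next apply (VC) to the whole sample, with $p=\sqrt{C_0k/N}$. If $g\in K(R,\delta)$, then $g'=g+\lambda c$ belongs to the same set for small $\lambda>0$. At least $q$ observations then satisfy $c^Ts(t)\ge c^Tg'$, so $U(c)\ge c^Tg'>c^Tg$.

The total failure probability is at most $(4m+1)\mathrm e^{-2k}\le\mathrm e^{-k}$. □

### 3.2. Discriminacy property of the estimator

The next lemma is deterministic. To a $\rho$-minimum it associates a point $g$ that stays away from every edge, unless the output is nearly proportional to the corresponding source. It also bounds the value of a $\rho$-minimum independently of $m$ and $N$. This second fact allows us to cover the region where the exact contrast is infinite.

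**Lemma 5** (*Geometry of a $\rho$-minimum*). *Assume $\mathcal W_\eta$ with $\eta\le\tau/100$. Let $c$ be a $\rho$-minimum, $0<\rho\le1$, with its sign chosen so that $h\doteq\hat\vartheta(c)=H(c)$. Put*
$$g=\bar s+h\Sigma c,\qquad \gamma_{j\sigma}=c^T\Sigma f_{j\sigma}\in[-1,1].$$
*Then $U(c)=c^Tg$, and every edge satisfies*
$$b_{j\sigma}-\sigma g_j\ge\rho h(1-\gamma_{j\sigma}^2)/7 . \tag{2}$$
*If also $\eta\le\rho/100$, then $h<100b/\rho$.*

**Proof.** The identity follows from $c^T\Sigma c=1$. Fix an edge and write $f=f_{j\sigma}$ and $\gamma=\gamma_{j\sigma}$. By definition,
$$\sigma(g_j-\bar s_j)=h\sigma(\Sigma c)_j=h\gamma\sqrt{\Sigma_{jj}}. \tag{3}$$
Let $t=\rho/2$. After normalization, $c+tf$ lies within distance $\rho$ of $c$. Therefore
$$h\|c+tf\|_\Sigma\le H(c+tf)\le h+tH(f)\le h+t\Big(h\gamma+\frac{b_{j\sigma}-\sigma g_j}{\sqrt{\Sigma_{jj}}}\Big).$$
On the other hand,
$$\|c+tf\|_\Sigma-(1+t\gamma)=\frac{t^2(1-\gamma^2)}{\|c+tf\|_\Sigma+1+t\gamma}\ge\frac{t^2(1-\gamma^2)}3 .$$
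Since $\sqrt{\Sigma_{jj}}\ge6/7$, these two relations give (2).

Suppose now that $\eta\le\rho/100$ and $h\ge100b/\rho$. Dividing (2) by $h$ and using (3), we obtain
$$-\gamma\sqrt{\Sigma_{jj}}\ge\rho(1-\gamma^2)/7-0.011\rho .$$
This excludes $\gamma>1/2$. If $|\gamma|\le1/2$, the right-hand side exceeds $0.09\rho$. If $\gamma<-1/2$, the left-hand side does. Thus $-\sigma(\Sigma c)_j\ge0.09\rho$. As $\|(\Sigma-I)c\|\le0.011\rho$, it follows that
$$-\sigma c_j\ge\rho/15\qquad\text{for every edge }(j,\sigma).$$

Each source has an edge $(j,\sigma_j)$. Hence $-c=\sum_j|c_j|\sigma_je_j$, and $\sum_j|c_j|\le15\|c\|^2/\rho\le16/\rho$. By subadditivity,
$$h\le H(-c)\le(b+\eta)\sum_j|c_j|\le17b/\rho ,$$
which is a contradiction. □

**Theorem 1** (*Discriminacy on the whole sphere*). *Assume* (M), *and let $\rho_0=\tau/(40b)$. For every $\rho\in(0,\rho_0]$ there is a number $L(\rho)$, independent of $m$, $q$ and $A$, with the following property. If $k\ge m+q$ and $N\ge L(\rho)k$, then with probability at least $1-Ck^{-\nu}$:*

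(i) *every $\rho$-minimum $c$ satisfies, for some $j$,*
$$\Delta_j(c)\le\frac2\tau\,\omega_j\Big(\frac{C_1k}{N}\Big); \tag{4}$$

(ii) *for every $j$, some $\rho$-minimum satisfies* (4).

*If $\mathcal F$ is $\alpha$-regular for some $\alpha\ge0$, one can take $L(\rho)=\exp(C/\rho^2)$.*

**Proof.** Put $\varepsilon=\tau/(10b)$ and $\eta=\tau\rho/(100b)$. If $L(\rho)\ge C/\rho^2$, Lemmas 1 and 4 give $\mathcal W_\eta$, $\mathscr P_1$ and $\mathscr P_2$ with the stated probability. We work on this event.

(i) Take $c$, $h$ and $g$ as in Lemma 5. We first show that $\|c-f_{j\sigma}\|_\Sigma\le\varepsilon$ for some edge. Suppose that this fails, and set
$$R=2\max\{1,h\},\qquad \kappa_0=\tau\varepsilon^2/14,\qquad \delta=\kappa_0\rho R .$$
By Lemma 5, $\|g\|<R\le200b/\rho$, and therefore $\delta<\tau$.

Consider any edge. If $\sigma g_j\le3\tau$, then $b_{j\sigma}-\sigma g_j\ge4\tau>\delta$. Otherwise (3) gives $\gamma_{j\sigma}>0$ and $h\ge2\tau$, so that $h\ge\tau R$. In that case
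$$1-\gamma_{j\sigma}^2\ge1-\gamma_{j\sigma}=\tfrac12\|c-f_{j\sigma}\|_\Sigma^2>\varepsilon^2/2,$$
and (2) gives $b_{j\sigma}-\sigma g_j>\delta$ again. Hence
$$g\in K(R,\delta)\subset K(200b/\rho,\,2\kappa_0\rho).$$
If $L(\rho)\ge C_0/D(200b/\rho,2\kappa_0\rho)^2$, property $\mathscr P_2$ contradicts $U(c)=c^Tg$.

In the regular case we apply $\mathscr P_2$ to $K(R,\delta)$ itself. Since $\log(1/\delta)\le1/\delta$,
$$\log\frac1{D(R,\delta)}\le CR^2\Big(1+\frac{\alpha}{\kappa_0\rho R}\Big)\le\frac C{\rho^2},$$
so $L(\rho)=\exp(C/\rho^2)$ suffices for the contradiction.

Now fix an edge with $\|c-f_{j\sigma}\|_\Sigma\le\varepsilon$. Then $\sigma c_j>0$ and $\gamma_{j\sigma}\ge0.99$. By (2), $\sigma g_j\le b_{j\sigma}$, so (3) gives $h\le2b$. Consequently,
$$\|g_{-j}\|\le\eta+h\|\Sigma(c-f_{j\sigma})\|+h\|(\Sigma f_{j\sigma})_{-j}\|\le\eta+2.02\,b(\varepsilon+\eta)\le\tau/2 .$$
Write $c=|c_j|(\sigma e_j+u)$, where $u_j=0$ and $\|u\|=\Delta_j(c)$. Property $\mathscr P_1$ and the identity $U(c)=c^Tg$ yield
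$$b_{j\sigma}-\omega_j+\tau\|u\|\le U(\sigma e_j+u)=\sigma g_j+u^Tg\le b_{j\sigma}+\tau\|u\|/2 .$$
This is (4).

(ii) Fix $j$, and put $a=\hat\vartheta(e_j)$. For each edge of source $j$, we have $a\le b_{j\sigma}-\sigma\bar s_j$; in particular, $a\le b+\eta$. Let $u_j=0$ and $\|u\|\le\varepsilon$. Applying $\mathscr P_1$ with both signs gives
$$\hat\vartheta(e_j+u)\ge a-\omega_j+(\tau-\eta)\|u\|,$$
while $\mathcal W_\eta$ gives
$$\|e_j+u\|_\Sigma\le\|e_j\|_\Sigma\,(1+2\eta\|u\|+\|u\|^2).$$

Let $u^*$ minimize $\hat\vartheta(e_j+u)/\|e_j+u\|_\Sigma$ over these $u$. Comparison with $u=0$ shows that
$$\big(\tau-\eta-a(2\eta+\varepsilon)\big)\|u^*\|\le\omega_j .$$
The coefficient is at least $\tau/2$. Thus $\|u^*\|\le2\omega_j/\tau$, which is at most $\varepsilon/2$ when $N\ge Ck$.

The normalization $c^*$ of $e_j+u^*$ therefore satisfies (4). Any $c'\in\mathcal S$ within distance $\rho_0=\varepsilon/4$ of $c^*$ has $c'_j>0$ and $\Delta_j(c')\le\varepsilon$, so it took part in the minimization. Hence $c^*$ is a $\rho_0$-minimum, and thus a $\rho$-minimum. □

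For a fixed number of sources, no assumption on their laws is needed beyond those of [8].

**Corollary 1** (*Finite variances only*). *Fix $m$ independent standardized sources, each bounded on at least one side, and fix $\rho\in(0,\rho_0]$. Let $N\to\infty$ with $q=o(N)$. With probability tending to one,* (i) *and* (ii) *hold with a right-hand side in* (4) *that tends to zero.*

**Proof.** Assumption (M) served only to obtain $\mathcal W_\eta$, which now follows from the law of large numbers. Take $k=m+q+\lceil\sqrt N\rceil$. □

For $0$-regular sources, the radius can be dispensed with below a certain level.

**Theorem 2** (*Ordinary local minima*). *Assume* (M), *and let $\mathcal F$ be $0$-regular. Let $k\ge m+q$ and $N\ge Ck$. With probability at least $1-Ck^{-\nu}$, the local minima of $\hat\vartheta$ on $\mathcal S$ whose value is at most $\kappa\sqrt{\log(N/k)}$ are exactly the $2m$ separating vectors.*

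**Proof.** Work on the event used in Theorem 1 for $\rho=\rho_0$, and put $r=\kappa\sqrt{\log(N/k)}$. By Lemma 3, we can choose $\kappa$ and then $C$ so that $r\ge2b$, all $\omega_j$ vanish, and
$$D(2r,0)\ge(k/N)^{1/4}\ge\sqrt{C_0k/N}.$$
By Theorem 1(ii) and the evenness of $\hat\vartheta$, every separating vector is a local minimum. Its value is at most $2b$.

Conversely, a local minimum $c$ is a $\rho'$-minimum for some $\rho'\in(0,1]$, so (2) holds with $\rho'$. If its value $h$ is at most $r$, then $\|g\|<2r$. Since $U(c)=c^Tg$, property $\mathscr P_2$ shows that $g\notin K(2r,0)$. In view of (2), some edge has $\sigma g_j=b_{j\sigma}$. Then (3) gives $h\gamma_{j\sigma}>0$, and (2) forces $\gamma_{j\sigma}=1$. Thus $c=f_{j\sigma}$. □

## 4. Sharpness of the bounds

This section builds a mixing minimum whose radius and level match those of Section 3. We look for an output with a heavily populated value close to the top of its sample. The observations at this value make the estimator grow in every direction. The few observations above it must be pulled down by a small correction, which the next lemma provides.

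### 4.1. Correction of the extreme observations

The lemma is a weighted variant of the quotient property of random matrices [10,18]. Put $\Psi(r)=1+r^2$ for $r\le0$, and $\Psi(r)=\mathrm e^{-r^2/2}$ for $r>0$.

**Lemma 6** (*Simultaneous correction*). *There is an absolute constant $\kappa_1>0$ with the following property. Let $Z=[z_1,\dots,z_N]$ be an $m'\times N$ matrix with independent centered entries of unit variance, bounded by $3$ in absolute value. Let $r_1,\dots,r_N$ be fixed numbers with $\sum_t\Psi(r_t)\le\kappa_1m'$. With probability at least $0.99$, there is a vector $w$ with $\|w\|\le1$ and $w^Tz_t\le r_t+1$ for all $t$.*

**Proof.** The rows of $Z$ are independent, isotropic and uniformly sub-Gaussian. The matrix deviation inequality [9] states that, for any bounded $T\subset\mathbb R^N$,
$$\mathrm E\sup_{\lambda\in T}\big|\|Z\lambda\|-\sqrt{m'}\|\lambda\|\big|\le C_2\,\mathrm E\sup_{\lambda\in T}|G^T\lambda| , \tag{5}$$
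where $G$ is standard Gaussian and $C_2\ge1$ is absolute. Set $R=400C_2$, $\kappa_1=R^{-2}$, $\phi(\lambda)=\sum_t\lambda_t(1+r_t^+)$, and
$$T=\{\lambda\ge0:\ \phi(\lambda)\le1,\ \sqrt{m'}\|\lambda\|\le R\}.$$
For $\lambda\in T$,
$$|G^T\lambda|\le1+\frac R{\sqrt{m'}}\Big(\sum_t\big((|G_t|-r_t^+)^+\big)^2\Big)^{1/2}.$$
The $t$th term of the sum has mean at most $\mathrm e^{-(r_t^+)^2/2}\le\Psi(r_t)$. Thus the right-hand side of (5) is at most $2C_2$. By Markov's inequality, the supremum on its left is at most $R/2$ with probability at least $0.99$.

On this event, take any $\lambda\ge0$. If $\sqrt{m'}\|\lambda\|>R\phi(\lambda)$, then the positive multiple of $\lambda$ with norm $R/\sqrt{m'}$ lies in $T$, which gives $\sqrt{m'}\|\lambda\|\le2\|Z\lambda\|$. In all cases, therefore,
$$\sum_t\lambda_tr_t^-\le\frac{\sqrt{m'}\|\lambda\|}R\le\phi(\lambda)+\|Z\lambda\| ,$$
where the first inequality is that of Cauchy–Schwarz. By the minimax theorem, with $\lambda$ ranging over probability vectors,
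$$\min_{\|w\|\le1}\max_t\,(w^Tz_t-r_t-1)=\max_\lambda\Big(-\|Z\lambda\|-\sum_t\lambda_t(1+r_t)\Big)\le0 .\qquad\square$$

### 4.2. Mixing minima

**Theorem 3** (*Optimality of the radius and the level*). *There exist a symmetric four-point law and constants $C,\kappa>0$ with the following property. Let all sources have this law, let $q\ge1$ and $k=m+q$, and assume $Ck\le N\le k\mathrm e^{\kappa m}$. With probability at least $0.9$, there is a $\rho$-minimum $c$ with*
$$\rho=\frac{\kappa}{\sqrt{\log(N/k)}},\qquad \hat\vartheta(c)\le C\sqrt{\log(N/k)},\qquad \Delta_j(c)\ge1\ \text{ for all }j .$$

**Proof.** Let $\xi_j$ take the values $-1,0,1,2$ with probabilities $\theta,\frac12-\theta,\frac12-\theta,\theta$, where $0<\theta\le0.01$. Put $\varsigma=(\frac14+4\theta)^{1/2}$ and $s_j=(\xi_j-\frac12)/\varsigma$, so that $|s_j|\le3$. We shall first fix $\theta$ small, and then choose $C$ and $\kappa$. The hypothesis forces both $N/k$ and $m$ to be large.

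For positive integers $d,\ell$ with $2d\le\ell\le20d$, define
$$J=\{1,\dots,\ell\},\quad Y=\sum_{j\in J}\xi_j,\quad n=\ell+d,\quad c_0=\varsigma\sum_{j\in J}e_j,\quad a=n-\ell/2 .$$
Then $c_0^Ts=a+Y-n$, $\ \ell/2\le a\le\ell$, and $\ell/4\le\|c_0\|^2\le\ell$.

*Step 1: spread within the layer $Y=n$.* We claim that there is an absolute $\tau_0\in(0,1/2]$, independent of $\theta$, such that
$$\mathrm P(v^Ts\ge\tau_0\|v\|\mid Y=n)\ge\tau_0\qquad\text{for all }v\perp c_0. \tag{6}$$
Condition also on the multiset of the values $\xi_j$, $j\in J$. These integers are then in uniformly random order. Their mean lies in $[1.05,1.5]$, so each is at distance at least $1/20$ from it.

Let $\|v\|=1$ and $X=v^Ts$. As $\sum_Jv_j=0$, the variable $X$ is centered, and
$$\mathrm EX^2=\frac{\|v_J\|^2}{\varsigma^2(\ell-1)}\sum_{j\in J}(\xi_j-n/\ell)^2+\|v_{J^c}\|^2\ge\frac1{400}.$$

Expand $\mathrm E(v_J^Ts_J)^4$ according to which indices coincide. By exchangeability, we get a bounded number of terms, each equal to a mixed moment bounded by $3^4$ times a sum of monomials in $v$ over distinct indices. Since $\sum_Jv_j=0$, each such sum is a fixed linear combination of $\sum_Jv_j^4$ and $(\sum_Jv_j^2)^2$. The coordinates outside $J$ are independent, centered and bounded. Hence $\mathrm EX^4$ has an absolute upper bound.

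Now $\mathrm E|X|\ge(\mathrm EX^2)^{3/2}/(\mathrm EX^4)^{1/2}$, and (6) follows as in Lemma 2.

*Step 2: choice of the layer.* Put $C_3=2C_0/\tau_0^2$ and $p=C_3k/N$. Let $d$ be the largest integer with $(0.4\theta)^d\ge p$, and write $P_\ell=\mathrm P(\xi_1+\dots+\xi_\ell=\ell+d)$. Clearly,
$$P_{2d}\ge(0.4\theta)^d\ge p,\qquad P_{\ell+1}\ge0.4P_\ell .$$
Since $\mathrm E(4\theta)^{1-\xi_1}\le0.8$, Markov's inequality gives
$$P_{20d}\le(4\theta)^d\,0.8^{20d}\le(0.05\theta)^d\le(0.4\theta)^{d+1}<p$$
when $N/k$ is large. We can thus fix $\ell\in[2d,20d)$ with
$$p\le\mathrm P(Y=n)\le2.5p. \tag{7}$$
For fixed $\theta$, this $\ell$ is of order $\log(N/k)$. It is at most $m/2$ if $\kappa$ is small.

The other layers satisfy, for $i\ge1$,
$$\mathrm P(Y=n+i)\le2.5p\,(50\theta)^i,\qquad \mathrm P(Y=n-i)\le2.5p\,(3/\theta)^i. \tag{8}$$
To see this, note that a configuration with sum above $n$ has at least $d$ entries equal to $2$. Lowering one of them by one multiplies its probability by at least $0.4/\theta$. Each resulting configuration arises in at most $\ell\le20d$ ways, so consecutive upper layers have ratio at most $50\theta$.

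Likewise, a configuration with sum below $n$ has at least $\ell/6$ entries smaller than $2$. Raising one of them by one multiplies its probability by at least $2\theta$. The same counting gives the ratio $3/\theta$.

*Step 3: a lower bound in every direction.* By (7) and Chernoff's bound, at least $C_3k/2$ observations have $Y(t)=n$, except with probability $\mathrm e^{-2k}$. Apply (VC) and (6) to these observations, and repeat the argument for $-s$, which has the same law as $s$. With probability at least $1-4\mathrm e^{-2k}$,
$$U\big(\pm(c_0+v)\big)\ge a+\tau_0\|v\|\qquad\text{for all }v\perp c_0. \tag{9}$$

*Step 4: an upper bound at one point.* Put $\zeta=\theta^{1/8}$. We claim that, if $\theta$ is a small absolute constant, then with probability at least $0.95$ there is $v_0\perp c_0$ such that
$$\|v_0\|\le\zeta,\qquad U(c_0+v_0)\le a+2\zeta . \tag{10}$$

If $q\ge m$, take $v_0=0$. We have $U(c_0)\le a+q^{-1}\sum_t(Y(t)-n)^+$. By (8) and $k\le2q$, the last term has mean at most $5C_3\sum_{i\ge1}i(50\theta)^i=O(\theta)$. Markov's inequality proves the claim.

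If $q<m$, put $m'=m-\ell$, so that $k\le4m'$, and set $r_t=(n+\zeta-Y(t))/\zeta^2$. By (7) and (8),
$$\mathrm E\sum_t\Psi(r_t)\le10C_3m'\Big[\sum_{i\ge1}(50\theta)^i\Big(1+\frac{i^2}{\sqrt\theta}\Big)+\mathrm e^{-1/(2\zeta^2)}+\sum_{i\ge1}\Big(\frac3\theta\Big)^i\mathrm e^{-i^2/(2\sqrt\theta)}\Big].$$
The bracket tends to zero with $\theta$. For small $\theta$, the hypothesis of Lemma 6 thus holds with probability at least $0.99$. Apply that lemma, conditionally on the $Y(t)$, to the sources outside $J$. Take $v_0=\zeta^2w$, extended by zero on $J$. Then $(c_0+v_0)^Ts(t)\le a+\zeta+\zeta^2$ for all $t$, which implies (10).

We now fix $\theta$ so that the claim holds and $\zeta\le\tau_0^2/320$.

*Step 5: the minimum.* By Lemma 1, $\mathcal W_\eta$ holds with $\eta=O(\sqrt{k/N})$, except with probability $O(1/k)$. For large $N/k$, we have $\eta\ell\le\zeta$. This event, (9) and (10) hold together with probability at least $0.9$.

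For $v\perp c_0$ with $\|v\|\le\tau_0/8$, define
$$F(v)=\|c_0\|\,\hat\vartheta(c_0+v)/\|c_0+v\|_\Sigma .$$
On this ball, $|(c_0+v)^T\bar s|\le\zeta$, and
$$1-\eta\le\|c_0+v\|_\Sigma/\|c_0\|\le(1+\eta)(1+2\|v\|^2/\ell).$$
Together with (9) and (10), these bounds give
$$F(v)\ge a+\tau_0\|v\|-4\|v\|^2-3\zeta\ge a+\tfrac12\tau_0\|v\|-3\zeta,\qquad F(v_0)\le a+7\zeta .$$
A minimizer $v^*$ of $F$ on the ball therefore satisfies $\|v^*\|\le20\zeta/\tau_0\le\tau_0/16$.

Let $c\in\mathcal S$ be the normalization of $c_0+v^*$, and suppose that $\|c'-c\|_\Sigma\le\tau_0/(64\|c_0\|)$. Then a positive multiple of $c'$ lies within Euclidean distance $\tau_0/32$ of $c_0+v^*$. It follows that $c'$ is a positive multiple of $c_0+v$ for some $v$ in the ball. Hence $c$ is a $\rho$-minimum for $\rho=\tau_0/(64\sqrt\ell)$.

Its value is $F(v^*)/\|c_0\|\le4\sqrt\ell$. Finally, the entries of $c_0+v^*$ are at most $1$ in absolute value, so $\Delta_j(c)^2\ge\ell/4-1\ge1$ for every $j$. Since $\ell$ is of order $\log(N/k)$, the theorem follows. □

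The four-point law is $0$-regular and satisfies (M), so Theorems 1 and 2 apply to it. For this law, the best factor in Theorem 1 is therefore $L(\rho)=\exp(\Theta(\rho^{-2}))$ as $\rho\to0$, and the level in Theorem 2 has the best possible order.

The same law shows why a radius or a level must appear in the statements. On $\mathcal W_\eta$ with small $\eta$, its estimator is at most $2b\sqrt m$ everywhere. Theorem 2 thus excludes all mixing local minima once $N\ge k\mathrm e^{Cm}$, whereas Theorem 3 produces one for $Ck\le N\le k\mathrm e^{\kappa m}$.

## 5. The sources of the MLSP 2006 data competition

The competition problems treated in [8] involve two laws. The sparse law equals zero with probability $1/2$ and is exponential otherwise. It is $0$-regular, and $\omega_j(p)=0$ for $p\le1/2$. The uniform law is $1$-regular, with $\omega_j(p)=2\sqrt3\,p$ after standardization. Both have moments of all orders, so Theorem 1 gives the following statement.

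**Corollary 2** (*Sparse and uniform sources*). *Let each source have one of these two laws. Let $0<\rho\le\rho_0$, $k\ge m+q$ and $N\ge k\exp(C/\rho^2)$. With probability at least $1-C/k$, every $\rho$-minimum either extracts a sparse source exactly, or extracts a uniform source with*
$$\mathrm{SIR}\ge20\log_{10}(N/k)-C .$$
*Every source is extracted in this way by some $\rho$-minimum.*

This agrees qualitatively with the experiments in [8], where few observations per source suffice and sparse sources are recovered far more accurately than uniform ones. The result does not depend on the condition number of $A$, in exact arithmetic. It also imposes no orthogonality between the extracted sources, which supports the loose orthogonality constraint used in [8].

Our constants have not been optimized, and the corollary does not certify the particular sample sizes of the competition. Its noisy subproblem lies outside the model.

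## 6. Conclusion

The discriminacy of the least absolute endpoint extends to its order-statistics estimator. For source laws in a fixed finite family with moments above order four, a sample size proportional to $m+q$ ensures that every minimum of a prescribed small radius lies near a source. This holds even where the exact contrast is infinite. For regular tails, the required radius is of order $1/\sqrt{\log(N/(m+q))}$. When the finite endpoints also carry atoms, ordinary local minima are exact solutions up to a level of the inverse order. A four-point law shows that both orders are optimal in the worst case.

These results describe the minima of the estimator and do not bound the time needed to find a $\rho$-minimum. It also remains open whether particular laws, such as the sparse law of the competition, allow smaller radii or higher levels.
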